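# Stochastic Steepest Descent with Momentum for Linear Systems: A Short Proof of the Global Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Morshed, Ahmad and Noor-E-Alam (2020) showed that *Stochastic Steepest Descent with Momentum* (SSDM) contracts a three-term Lyapunov function at a linear rate. We give a short, self-contained proof of their theorem, with the same Lyapunov function, rate and parameter range. A momentum step is an extrapolation of a momentum-free step with a smaller relaxation parameter, so one application of the convexity of the squared norm replaces the usual term-by-term estimates. A symmetry argument replaces the order statistics used to analyze greedy sampling. The proof also closes a gap in the original argument for capped sampling and gives sharper constants.

**Keywords:** Steepest Descent, Sketch & Project, Kaczmarz Method, Greedy Sampling, Heavy Ball Momentum.

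## 1. Introduction

We consider the best approximation problem

$$x^*=\arg\min_{x\in\mathbb R^n}\|x-t\|_G^2\quad\text{subject to}\quad Ax=b, \tag{1}$$

with $A\in\mathbb R^{m\times n}$, $G\succ0$ and $t\in\mathbb R^n$. When $A$ is large, it is attractive to use only a few equations per iteration. The *Randomized Kaczmarz* method (Strohmer and Vershynin, 2009) uses one, and the *Sketch & Project* (SP) methods (Gower and Richtárik, 2015) use a few linear combinations. Two common ways to speed them up are greedy selection of the equations (De Loera et al., 2017; Bai and Wu, 2018; Gower et al., 2019) and heavy ball momentum (Polyak, 1964; Loizou and Richtárik, 2020).

Morshed et al. (2020) combined both devices with an exact line search. Their *Stochastic Steepest Descent* (SSD) framework contains the SP methods and classical steepest descent. Their main result, Theorem 15 of that paper, is a global linear rate for the momentum variant SSDM. We prove it here by a simpler route. We also treat its momentum-free counterpart, their Theorem 11.

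### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^TMx$ for $M\succeq0$. The pseudo-inverse, the largest eigenvalue and the smallest positive eigenvalue of $M$ are $M^\dagger$, $\lambda_{\max}(M)$ and $\lambda_{\min}^+(M)$. The symbol $\mathbb E_k$ denotes expectation conditional on the history up to the iterate $x_k$.

### 1.2 Outline

Section 2 reviews the existing proofs and says what is new. Sections 3 and 4 fix the setting and the algorithms. Section 5 states the results, Section 6 discusses special cases, and Section 7 concludes. All proofs are in the Appendix.

## 2. Preliminaries & Our Contributions

Below, $\omega$ is the relaxation parameter, $\gamma$ is the momentum parameter, and $f_{i_k}$ is the loss sampled at iteration $k$.

**Sketch & Project with Momentum.** Loizou and Richtárik (2020) expand the squared error into a momentum-free part, a momentum part and cross terms, which they bound separately. One cross term is handled by the gradient inequality for $f_{i_k}$. This introduces $f_{i_k}(x_{k-1})$, which must then be bounded from above. Jarman et al. (2022) and Morshed et al. (2020) follow the same plan. The latter also need an upper bound on the line search step.

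**Greedy Kaczmarz with Momentum.** Wu et al. (2022) apply Young's inequality to that cross term, which adds $\omega\gamma\|x_{k-1}-x^*\|^2$ to the bound. The work closest to ours is Su et al. (2023, Theorem 3.2). For Kaczmarz steps with $\omega<1+\gamma$, they obtain a pathwise inequality of the same shape as (8) below. They derive it from a four-term expansion, using the fact that the step is an orthogonal projection.

### 2.1 Summary of Our Contributions

**Momentum in One Step.** We absorb the term $\gamma x_k$ into the gradient step before taking norms, so no momentum cross term has to be estimated. Table 1 compares the arguments. Writing an inertial term as an affine combination is familiar from fixed point iterations (e.g., Boţ et al., 2015). Here the combination is applied to the step with relaxation $\omega/(1+\gamma)$.

**Table 1:** What each proof uses to pass from the momentum-free estimate to the two-term recurrence, apart from the lower bound (6).

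| Proof | Ingredients | Scope |
|---|---|---|
| Morshed et al. (2020) | Four-term expansion, polarization, a bound on the displacement, gradient inequality, two-sided step size bounds, upper bound on the expected loss | SSDM (see Remark 6) |
| Su et al. (2023) | Four-term expansion, two polarizations, two bounds on squared sums, projection identities | Kaczmarz, $\omega<1+\gamma$ |
| This paper | One use of convexity | SSDM |

**Greedy Sampling by Symmetry.** The sampling constants in Lemma 3 are those of De Loera et al. (2017) and Morshed et al. (2020). Their derivation sorts the losses, computes binomial weights and applies a Chebyshev-type sum inequality. We compare the greedy index with a uniformly distributed one instead.

**Borrowed Steps.** The momentum-free estimate (Lemma 2) comes from Morshed et al. (2020). The range argument in Lemma 3 is standard, and the passage from a two-term recurrence to a rate follows Loizou and Richtárik (2020, Lemma 9). We prove all of these in full, so no outside result is needed.

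## 3. Technical Tools

Fix $B\succ0$ and sketching matrices $S_1,\dots,S_q$ with $m$ rows. Put

$$H_i=S_i(S_i^TAB^{-1}A^TS_i)^\dagger S_i^T,\qquad Z_i=A^TH_iA .$$

**Assumptions.** The system $Ax=b$ is consistent, $A\neq0$, and

$$\mathbf{Null}\Big(\sum_{i=1}^qH_i\Big)\subseteq\mathbf{Null}(A^T),\qquad x_0-x^*\in\mathbf{Range}(G^{-1}A^T). \tag{2}$$

The first condition is the exactness assumption of Morshed et al. (2020), and it includes the case $\sum_iH_i\succ0$. They place both $x_0$ and $x^*$ in $\mathbf{Range}(G^{-1}A^T)$, the latter in the proof of their Lemma 3, and this implies the second condition. That condition is necessary for convergence to $x^*$, because the iterates never leave $x_0+\mathbf{Range}(G^{-1}A^T)$.

**Function $f(x)$.** A sketching rule $\mathcal R$ assigns to each point $x$ a probability distribution $\mathcal R(x)$ on $\{1,\dots,q\}$. Define

$$f_i(x)=\tfrac12\|Ax-b\|_{H_i}^2=\tfrac12\|x-x^*\|_{Z_i}^2,\qquad f(x)=\mathbb E_{i\sim\mathcal R(x)}[f_i(x)].$$

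Thus $f\ge0$ and $f(x^*)=0$.

## 4. Algorithms

We recall the methods of Morshed et al. (2020) and keep their notation.

**Definition 1.** Let $r_k=G^{1/2}(x_k-x^*)$, $T_i=G^{-1/2}Z_iG^{-1/2}\succeq0$ and $\mathbf T=\sum_iT_i$. Let $\mu_2$ and $\mu_1^+$ be the largest and the smallest positive eigenvalue occurring among $T_1,\dots,T_q$.

In particular, $\|r_k\|=\|x_k-x^*\|_G$ and $2f_i(x_k)=r_k^TT_ir_k$.

### 4.1 Stochastic Steepest Descent with Momentum (SSDM)

Start from $x_1=x_0$. At iteration $k\ge1$, draw $i_k\sim\mathcal R(x_k)$, compute $d_k=G^{-1}\nabla f_{i_k}(x_k)$, and set

$$x_{k+1}=x_k-\omega\alpha_kd_k+\gamma(x_k-x_{k-1}),\qquad \alpha_k=\frac{\|d_k\|_G^2}{\|d_k\|_{Z_{i_k}}^2}=\frac{r_k^TT_{i_k}^2r_k}{r_k^TT_{i_k}^3r_k}.$$

If $d_k=0$, take $\alpha_k=0$. In terms of the error, the update reads

$$r_{k+1}=r_k-\omega g_k+\gamma(r_k-r_{k-1}),\qquad g_k=\alpha_kT_{i_k}r_k. \tag{3}$$

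SSD is the case $\gamma=0$, with the first step taken at $k=0$.

### 4.2 Greedy Sketching (GS)

Draw a uniformly random subset $\Phi\subseteq\{1,\dots,q\}$ of size $\tau$, and let $i_k$ maximize $f_i(x_k)$ over $i\in\Phi$. For this rule, $f$ is the function

$$F_\tau(x)=\mathbb E\Big[\max_{i\in\Phi}f_i(x)\Big].$$

### 4.3 Greedy Capped Sketching (GCS)

Given $\theta\in[0,1]$ and sample sizes $\tau_1,\tau_2$, draw $i_k$ from any distribution on

$$\mathcal W_k=\{i:\ f_i(x_k)\ge\theta F_{\tau_1}(x_k)+(1-\theta)F_{\tau_2}(x_k)\}. \tag{4}$$

This set is nonempty, since it contains every index of largest loss.

## 5. Convergence Theory

**Technical results.** The first lemma concerns a step without momentum. The second supplies the explicit constants for the two greedy rules.

**Lemma 2.** *For every $\eta\in[0,2]$,*

$$\|r_k-\eta g_k\|^2\le\|r_k\|^2-\frac{2\eta(2-\eta)}{\mu_2}f_{i_k}(x_k). \tag{5}$$

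**Lemma 3.** *Suppose that at least $s\ge0$ of the numbers $f_1(x_k),\dots,f_q(x_k)$ vanish, and put $\bar q(\tau)=\max\{q-s,\,q-\tau+1\}$. Then*

$$2f(x_k)\ge\lambda_1^+\|r_k\|^2, \tag{6}$$

*where*

$$\textbf{GS:}\ \ \lambda_1^+=\frac{\lambda_{\min}^+(\mathbf T)}{\bar q(\tau)},\qquad\quad \textbf{GCS:}\ \ \lambda_1^+=\theta\frac{\lambda_{\min}^+(\mathbf T)}{\bar q(\tau_1)}+(1-\theta)\frac{\lambda_{\min}^+(\mathbf T)}{\bar q(\tau_2)}.$$

*For GCS, inequality (6) also holds with $f_{i_k}(x_k)$ in place of $f(x_k)$.*

We now state the main theorem.

**Theorem 4** (Morshed et al., 2020, Theorem 15). *Run SSDM with $\omega>0$ and any sketching rule for which (6) holds at every iteration with a constant $\lambda_1^+>0$. Let $\lambda_2\ge0$, $\ 0\le\xi<\zeta\mu_1^+/\mu_2$ and $\gamma\ge\max\{\xi,\ \zeta-2+\omega\}$. Suppose that*

$$\phi_1=1+3\gamma+2\gamma^2-\frac{(\gamma+2-\omega-\zeta)\omega}{\mu_2}\lambda_1^+,\qquad \phi_2=\gamma+2\gamma^2+\frac{(\gamma-\xi)\omega}{\mu_1^+}\lambda_2$$

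*satisfy $\phi_1+\phi_2<1$. With $\rho_0=\frac12\big(\phi_1+\sqrt{\phi_1^2+4\phi_2}\big)$, define*

$$\rho=\max\Big\{\frac{\xi\mu_2}{\zeta\mu_1^+},\ \rho_0\Big\},\qquad \delta=\max\Big\{0,\ \frac{\xi\mu_2}{\zeta\mu_1^+}-\phi_1,\ \rho_0-\phi_1\Big\},$$

$$\mathcal V_k=\|r_k\|^2+\delta\|r_{k-1}\|^2+\frac{2\zeta\omega}{\mu_2}f(x_{k-1}).$$

*Then $\delta=\rho-\phi_1$ and $\max\{0,\phi_1+\phi_2\}\le\rho<1$. For all $k\ge1$,*

$$\mathbb E[\mathcal V_{k+1}]\le\rho\,\mathbb E[\mathcal V_k]\le\rho^k\Big[(1+\delta)\|x_0-x^*\|_G^2+\frac{2\zeta\omega}{\mu_2}f(x_0)\Big].$$

*In particular, $\mathbb E\|x_k-x^*\|_G^2\to0$ and $\mathbb E[f(x_k)]\to0$.*

**Remark 5.** In the original statement, $\lambda_2$ is a constant with $2f(x_k)\le\lambda_2\|r_k\|^2$. We allow every $\lambda_2\ge0$, which includes that choice. The original formula for $\lambda_1^+$ takes $s$ to be the number of vanishing losses at iteration $k$. A single rate requires a value of $s$ that is valid at all iterations, and $s=0$ always is. Our proof of $\mathbb E_k[\mathcal V_{k+1}]\le\rho\mathcal V_k$ uses (6) only at iteration $k$, so that inequality also holds with the constants of that iteration.

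**Remark 6.** The original proof uses $f(x_{k-1})$ as an upper bound for $\mathbb E_k[f_{i_k}(x_{k-1})]$, although $i_k$ is drawn from $\mathcal R(x_k)$. This is valid for GS but can fail for GCS.

For an example, take $A=B=G=I_3$, $b=0$, $S_i=e_i$ and $\omega=\tau_1=\tau_2=1$, and draw uniformly from $\mathcal W_k$. For $x_0=x_1=(4,3,0)^T$ we have $\mathcal W_1=\{1,2\}$ and $f(x_1)=25/4$. If $i_1=2$, then $x_2=(4,0,0)^T$ and $\mathcal W_2=\{1\}$, so $\mathbb E_2[f_{i_2}(x_1)]=8>25/4$. Our proof never evaluates $f_{i_k}$ at $x_{k-1}$, and it covers both rules.

The same proof gives a bound in which $\xi$, $\zeta$, $\lambda_2$ and $\mu_1^+$ do not appear.

**Corollary 7.** *Let $\gamma\ge0$ and $0<\omega<2(1+\gamma)$, and let (6) hold at every iteration. Suppose that*

$$\psi_1=(1+2\gamma)\Big[1+\gamma-\omega\Big(2-\frac{\omega}{1+\gamma}\Big)\frac{\lambda_1^+}{\mu_2}\Big],\qquad\psi_2=(1+2\gamma)\gamma$$

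*satisfy $\psi_1+\psi_2<1$. Then $\hat\rho=\frac12\big(\psi_1+\sqrt{\psi_1^2+4\psi_2}\big)<1$, and*

$$\mathbb E\|r_{k+1}\|^2\le\hat\rho^{\,k}(1+\hat\rho-\psi_1)\|r_0\|^2 .$$

*For GCS with the constant of Lemma 3, this holds without the expectation. The hypotheses of Theorem 4 imply the present ones and give $\hat\rho\le\rho$.*

## 6. Special Cases Discussion

**Kaczmarz Method with Momentum.** Take $G=B=I$ and $S_i=e_i$, so that $\mu_2=1$. Inequality (21) of Su et al. (2023) is our inequality (8) with $2+3\gamma-\omega$ in place of $c$. Since

$$c-(2+3\gamma-\omega)=\gamma\Big(1-\frac{\omega}{1+\gamma}\Big),$$

inequality (8) implies theirs throughout their parameter range. It remains valid for all $0<\omega<2(1+\gamma)$. The observation that capped rules give bounds without expectation is theirs.

**SSD and Steepest Descent.** Without momentum, Lemma 2 applies directly.

**Corollary 8.** *Run SSD with $0<\omega<2$, and let (6) hold at every iteration. Put $\kappa=\omega(2-\omega)\lambda_1^+/\mu_2$ and $\tilde x_k=\frac1k\sum_{l=0}^{k-1}x_l$. Then $x_k\to x^*$ almost surely, and*

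$$\mathbb E\|r_{k+1}\|^2\le(1-\kappa)\,\mathbb E\|r_k\|^2,\qquad \mathbb E\|\tilde x_k-x^*\|_G^2\le\frac{\|r_0\|^2}{\kappa k}.$$

*If $T_{i_k}\succ0$ has condition number $\sigma$, then also*

$$\|r_{k+1}\|^2\le\Big[1-\omega(2-\omega)\frac{\sigma}{(1+\sigma-\sqrt\sigma)^2}\Big]\|r_k\|^2 .$$

**Remark 9.** The first two bounds are those of Theorem 11 in Morshed et al. (2020). That theorem asserts the third, in expectation, with the fraction $4\sigma/(1+\sigma)^2$. That version is false. Take $q=1$, $A=B=S_1=\mathrm{diag}(1,4)$, $G=I$, $b=0$, $\omega=1$ and $x_0=(2,1)^T$. Then $T_1=A$, $\alpha_0=5/17$ and $x_1=(24,-3)^T/17$. The squared error is multiplied by $117/289$, which exceeds the asserted factor $9/25$. Theorem 4 does not depend on that assertion.

## 7. Conclusions

The linear rate of SSDM follows from the momentum-free estimate and one convexity inequality, for every sketching rule that satisfies (6). Like the earlier proofs discussed here, ours treats momentum as a perturbation, and it does not explain the acceleration seen in experiments. Whether greedy sampling with constant momentum provably accelerates is a separate question.

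## Appendix A. Proofs

**Proof (Lemma 2).** Write $T=T_{i_k}$ and $m_j=r_k^TT^jr_k$. If $Tr_k=0$, both sides of (5) equal $\|r_k\|^2$. Otherwise $\alpha_k=m_2/m_3$. The Cauchy–Schwarz inequality $m_2^2\le m_1m_3$ gives $\alpha_km_2\le m_1$, so

$$\|r_k-\eta g_k\|^2=m_0-2\eta\alpha_km_1+\eta^2\alpha_k^2m_2\le m_0-\eta(2-\eta)\alpha_km_1 . \tag{7}$$

Finally, $m_1=2f_{i_k}(x_k)$, and $m_3\le\mu_2m_2$ gives $\alpha_k\ge1/\mu_2$. ∎

**Proof (Lemma 3).** The subspace $\mathbf{Range}(G^{-1/2}A^T)$ contains $r_0$ and the range of every $T_i$. By (3), it contains every $r_k$. If $\mathbf Tu=0$, then $w=AG^{-1/2}u$ satisfies $w^T(\sum_iH_i)w=0$, so (2) gives $w\in\mathbf{Null}(A^T)\cap\mathbf{Range}(A)=\{0\}$. Hence $r_k\perp\mathbf{Null}(\mathbf T)$, and

$$2\sum_{i=1}^qf_i(x_k)=r_k^T\mathbf Tr_k\ge\lambda_{\min}^+(\mathbf T)\|r_k\|^2 .$$

Given $x_k$, fix a set $N$ of $\bar q(\tau)$ indices that contains every $i$ with $f_i(x_k)>0$. Since $\bar q(\tau)+\tau>q$, the sample $\Phi$ always meets $N$. Pick $j$ uniformly from $\Phi\cap N$. The law of $\Phi$ is invariant under permutations of $N$, so $j$ is uniform on $N$. Therefore

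$$F_\tau(x_k)\ge\mathbb E_k[f_j(x_k)]=\frac1{\bar q(\tau)}\sum_{i=1}^qf_i(x_k).$$

The two displays prove the claim for GS. For GCS, insert this claim for $\tau_1$ and $\tau_2$ into the threshold in (4). ∎

**Proof (Theorem 4).** The hypotheses give $\gamma\ge0$ and $\gamma+2-\omega\ge\zeta>0$, so $\eta=\omega/(1+\gamma)$ lies in $(0,2)$. Rewrite (3) as

$$r_{k+1}=(1+\gamma)(r_k-\eta g_k)+\gamma(-r_{k-1}).$$

The two weights are nonnegative and sum to $1+2\gamma$. Convexity of $\|\cdot\|^2$, followed by Lemma 2, gives

$$\begin{aligned}\|r_{k+1}\|^2&\le(1+2\gamma)\big[(1+\gamma)\|r_k-\eta g_k\|^2+\gamma\|r_{k-1}\|^2\big]\\ &\le(1+3\gamma+2\gamma^2)\|r_k\|^2+(\gamma+2\gamma^2)\|r_{k-1}\|^2-\frac{2\omega c}{\mu_2}f_{i_k}(x_k),\end{aligned} \tag{8}$$

where $c=(1+2\gamma)(2-\eta)\ge(1+\gamma)(2-\eta)\ge\gamma+2-\omega$.

Apply $\mathbb E_k$ and add the other two terms of $\mathcal V_{k+1}$. Using $\gamma+2\gamma^2\le\phi_2$ and then (6), we get

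$$\begin{aligned}\mathbb E_k[\mathcal V_{k+1}]&\le(1+3\gamma+2\gamma^2+\delta)\|r_k\|^2+\phi_2\|r_{k-1}\|^2-\frac{2\omega(\gamma+2-\omega-\zeta)}{\mu_2}f(x_k)\\ &\le(\phi_1+\delta)\|r_k\|^2+\phi_2\|r_{k-1}\|^2 .\end{aligned} \tag{9}$$

It remains to check the constants. Since $0\le\phi_2<1-\phi_1$, both $\rho_0$ and $1$ lie in the half-line $z\ge\max\{0,\phi_1\}$, on which $h(z)=z(z-\phi_1)$ is increasing. From $h(\rho_0)=\phi_2<h(1)$ we get $\rho_0<1$, and hence $0\le\rho<1$. From $\rho\ge\rho_0\ge\phi_1$ we get $\delta=\rho-\phi_1$ and $\phi_2\le h(\rho)=\rho\delta$. In particular, $\phi_1+\phi_2\le\phi_1+\delta=\rho$.

The right side of (9) is therefore at most $\rho(\|r_k\|^2+\delta\|r_{k-1}\|^2)\le\rho\mathcal V_k$. Take expectations, iterate, and use $x_1=x_0$. The two limits follow because the terms of $\mathcal V_k$ are nonnegative and $\zeta\omega>0$. ∎

This completes the proof of the main theorem. The remaining proofs concern only the corollaries.

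**Proof (Corollary 7).** Inequality (8) used only $\gamma\ge0$ and $0<\eta<2$. Together with (6), it gives

$$\mathbb E_k\|r_{k+1}\|^2\le\psi_1\|r_k\|^2+\psi_2\|r_{k-1}\|^2 .$$

As above, $0\le\hat\rho<1$, $\hat\delta=\hat\rho-\psi_1\ge0$ and $\hat\rho\hat\delta=\psi_2$. So $\|r_k\|^2+\hat\delta\|r_{k-1}\|^2$ contracts in expectation by the factor $\hat\rho$. For GCS, the last statement of Lemma 3 makes the expectations unnecessary. Under the hypotheses of Theorem 4, we have $\eta<2$, $\psi_1\le\phi_1$ and $\psi_2\le\phi_2$. Since $\hat\rho$ is nondecreasing in $\psi_1$ and $\psi_2$, it follows that $\hat\rho\le\rho_0\le\rho$. ∎

**Proof (Corollary 8).** Lemma 2 with $\eta=\omega$, together with (6), gives the first bound. Telescoping it gives $\kappa\sum_{l\ge0}\mathbb E\|r_l\|^2\le\|r_0\|^2$. This implies almost sure convergence and, by convexity, the second bound.

For the third bound we use the usual device for Kantorovich-type inequalities. Assume $r_k\ne0$, keep the notation of (7), and let $\ell\le L$ be the extreme eigenvalues of $T$. The matrix $(T-\ell I)(LI-T)$ and its product with $T$ are positive semidefinite, so

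$$\ell L\,m_0\le(\ell+L)m_1-m_2,\qquad m_3\le(\ell+L)m_2-\ell L\,m_1 .$$

Multiply these inequalities and use $m_2^2+\ell Lm_1^2\ge2\sqrt{\ell L}\,m_1m_2$ to obtain

$$\ell L\,m_0m_3\le(\ell+L-\sqrt{\ell L})^2m_1m_2 .$$

Thus $\alpha_km_1\ge\sigma m_0/(1+\sigma-\sqrt\sigma)^2$, and (7) with $\eta=\omega$ finishes the proof. ∎
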